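\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\gw}{\mathrm{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\pi}

\title{Feature Blindness: would deep Graph Neural Networks\\ learn if we could train them?}
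\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) can avoid oversmoothing by using large enough weights. Since training rarely finds such weights, the failure of deep GNNs is increasingly seen as a problem of optimization. We ask what would happen if that problem were solved, so that a deep GNN could be trained to a \emph{global} minimum, with weight decay or with minimal norm.

We prove that it would still fail to use its node features. First, for every Lipschitz activation, the ability of a GNN to deliver node-specific information decays at a rate set by the \emph{bulk} of the graph spectrum, even when there is no oversmoothing. Second, on sparse graphs with a well-spread second eigenvector outside the bulk, optimal ReLU GNNs need a number of labels \emph{exponential in their depth} to beat a predictor that has no features. This holds even when the features contain the labels. Third, when the second eigenvalue is simple in modulus, the near-optimal predictions of a deep GNN become the same for almost all features. None of these phenomena occurs for Multi-Layer Perceptrons.
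\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) make predictions from two sources of information, a graph and features on its nodes. Given a message-passing matrix $P\in\RR^{n\times n}$ and features $X^{(0)}=X\in\RR^{n\times d_0}$, a vanilla GNN \cite{Kipf} computes
\begin{equation}\label{eq:gnn}
X^{(k)}=\rho\big(PX^{(k-1)}W^{(k)}+1_n b^{(k)\top}\big),
\end{equation}
with weights $W^{(k)}$, biases $b^{(k)}$ and an entrywise activation $\rho$. Its best-known defect is \textbf{oversmoothing} \cite{Li,Oono,Rusch}. If $\lambda$ is the second largest modulus of an eigenvalue of $P$ and the weights have norm at most $s$, the differences between nodes after $L$ layers are of order at most $(\lambda s)^L$.

This argument stops at $s=1/\lambda$, and nothing forbids larger weights \cite{Yang,Epping}. Keriven \cite{Keriven} asks why training does not find them. He shows that the backpropagated errors are smoothed too, which creates near-stationary points with a high loss. Together with other recent work \cite{Arroyo,Interp}, this places the difficulty in the optimizer. It leaves open a more basic question: \emph{if we could reach the minimizers, would they be any good?}

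\paragraph{Contribution.} We study the minimizers selected by weight decay or by minimal norm, and the answer is negative. These GNNs can escape oversmoothing and fit the training labels, but they do so without using what the features say about each node. We call this \textbf{feature blindness}.

Our first result is a smoothing bound that remains informative beyond $s=1/\lambda$ (Thm.~\ref{thm:bulk}). It holds on every undirected graph, simultaneously for all weights and \emph{all input features}. On large graphs its rate is the edge of the bulk of the spectrum, and this rate is sharp (Prop.~\ref{prop:sharp}). There are thus two thresholds on the weights: one to avoid a constant output, and a higher one to transmit the features.

Our main result is that optimal GNNs stop at the first threshold. As a consequence, they need \textbf{exponentially many labels in their depth} to improve on a predictor that has no features (Thm.~\ref{thm:samples}). This covers every global minimizer and every value of the weight decay. It happens even when the features \emph{equal} the labels, so that an MLP learns from two examples and a GNN of the same depth with bounded weights classifies every node correctly (Cor.~\ref{cor:example}). Finally, for deterministic labels and any number of them, we show that the features affect the training problem essentially \textbf{through a single number} (Thm.~\ref{thm:blind} and Cor.~\ref{cor:blind}).

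These results concern node prediction on one graph with vanilla GNNs. They describe minimizers, and more generally GNNs of small norm. We make no claim on the trajectory of gradient descent.

\paragraph{Related work.} Existing oversmoothing theorems assume bounded weights \cite{Oono,Keriven}, random weights \cite{Epping}, or a linear or non-negative model \cite{Roth,Zhang}. Cong et al.\ \cite{Cong} observe that deep GNNs can fit their training set yet generalize poorly. They support this with an upper bound on the generalization gap that grows with depth, and other upper bounds are given in \cite{Garg,Liao}. An upper bound cannot establish that a model fails. To our knowledge, Thm.~\ref{thm:samples} is the first lower bound, exponential in depth, on the number of labels needed by optimally trained non-linear GNNs.

The closest ideas come from the study of depth and weight decay in other architectures. Deep ReLU networks of minimal norm favor low rank \cite{Timor,Jacot1,Jacot2}. For convolutional networks with pooling, Wen and Jacot \cite{Wen} show that a frequency can be carried at a cost per layer equal to the inverse square of its pooling coefficient, and we use the same construction. Jacot \cite{Jacot1,Jacot2} points out that a very deep MLP may prefer to memorize its data through a one-dimensional bottleneck, unless the sample is exponentially large. Our comparison between memorizing and learning follows this idea. However, low rank does not imply blindness. Our target is a single scalar feature, which such a bottleneck carries perfectly in an MLP. We must show that the graph prevents this for every choice of weights.

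Technically, Thm.~\ref{thm:bulk} adapts the layer-by-layer bounds on Rademacher complexity of \cite{Neyshabur,Golowich}. Those bounds fix the input. Here the input ranges over all possible features, and message passing \emph{contracts} the complexity at each layer.

\paragraph{Outline.} Sec.~\ref{sec:prelim} gives the setting and Sec.~\ref{sec:bulk} the smoothing bound. Sec.~\ref{sec:blind} contains the results on optimal GNNs and the comparison with MLPs. Sec.~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} We write $\norm{\cdot}_2$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm. The sign $\lesssim$ hides factors that do not depend on $L$. A \emph{signal} is a matrix with one row per node, and $n\geq3$.

\paragraph{Message-passing matrix.} The following is assumed throughout.

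\begin{assumption}[Reversible propagation]\label{ass:P}
The matrix $P\in\RR_+^{n\times n}$ satisfies $P1_n=1_n$, and $\pi_iP_{ij}=\pi_jP_{ji}$ for a probability vector $\pi$ with positive entries.
\end{assumption}

This includes the mean aggregation $P=D^{-1}A$ on any undirected weighted graph, which is in general not symmetric. For signals $U,V$ we set
\[
\ip{U}{V}=\sum\nolimits_i\pi_i\langle U_{i,:},V_{i,:}\rangle,\qquad \bar U=U-1_n\pi^\top U,\qquad \Ee(U)=\norm{\bar U}_\pi .
\]
The signal $U$ is \emph{centered} if $U=\bar U$, and $\Ee(U)$ is its distance to the constant signals. The matrix $P$ is self-adjoint for $\ip{\cdot}{\cdot}$. Let $\lambda_2,\ldots,\lambda_n$ be its eigenvalues on centered signals, ordered by decreasing modulus. We assume that $\lambda:=\abs{\lambda_2}>0$, and we fix a centered $v$ with $Pv=\lambda_2v$ and $\norm{v}_\pi=1$. Finally,
\[
\mu_\pi=\pi_{\max}/\pi_{\min},\qquad \ell_n=\log(4/\pi_{\min}),\qquad \epsilon_n=(\ell_n/n)^{1/3}.
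\]
When $\mu_\pi$ is bounded, $\epsilon_n$ is of order $(\log n/n)^{1/3}$.

\paragraph{GNN and norm of the weights.} A GNN $\Theta$ of depth $L$ applies \eqref{eq:gnn} for $k<L$, with a $1$-Lipschitz $\rho$. Its output is
\[
f=PX^{(L-1)}W^{(L)}+b^{(L)}1_n\in\RR^n .
\]
We measure its size by $N=N(\Theta)=\prod_{k=1}^L\norm{W^{(k)}}_F$, so that $s=N^{1/L}$ is its expansion per layer.

\paragraph{Labels and loss.} The labels are $y\in[-1,1]^n$, and they are observed on a set $S$ of nodes. The training loss and the risk are
\[
\Ll(f)=\frac{1}{2\abs S}\sum_{i\in S}(f_i-y_i)^2,\qquad \Rr(f)=\frac12\norm{f-y}_\pi^2 .
\]
Features are useful when the graph does not determine the labels. Our statistical results model this as follows.

\begin{assumption}[Node-specific labels]\label{ass:y}
The labels $y_i\in[-1,1]$ are independent, with arbitrary laws that may depend on the graph and on $i$. The features $X$ may depend on $y$ in any way.
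\end{assumption}

We write $\xi=y-\EE y$. Without features or observed labels, the best prediction is $\EE y$, and its expected risk is
\[
\Rr_0=\tfrac12\sum\nolimits_i\pi_i\operatorname{Var}(y_i).
\]
Observed labels help only at their own nodes. With the features $X=y$, on the other hand, risk $0$ is achievable.

\section{Smoothing beyond the oversmoothing regime}\label{sec:bulk}

\subsection{Forward oversmoothing}

Since $\Ee(U)^2=\frac12\sum_{i,j}\pi_i\pi_j\norm{U_{i,:}-U_{j,:}}_2^2$, applying a $1$-Lipschitz function to each column does not increase $\Ee$. Moreover $\Ee(PUW)\leq\lambda\norm W_2\Ee(U)$. Hence
\begin{equation}\label{eq:forward}
\Ee(f)\leq\lambda^LN\,\Ee(X)=(\lambda s)^L\,\Ee(X).
\end{equation}
This is the classical bound of \cite{Oono}, in the weighted norm also used in \cite{Eddib}. It gives no decay when $\lambda s\geq1$.

\subsection{Smoothing at the rate of the bulk}

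We now ask how well the output can \emph{correlate with} $\xi$, the part of the labels that only the features can reveal. Define
\begin{equation}\label{eq:Z}
Z_L=\sup\frac{\ip{\xi}{\bar f}}{\lambda^LN\,\Ee(X)} .
\end{equation}
The supremum is over all GNNs of depth $L$, with any widths, weights, biases and $1$-Lipschitz activation, and over all features $X$, such that $N\Ee(X)>0$. For $0<r<1$, let
\[
p(r)=\#\{i\geq2:\abs{\lambda_i}>r\lambda\}.
\]
The following theorem is proved in App.~\ref{app:bulk}.

\begin{theorem}[Smoothing for all weights and all features]\label{thm:bulk}
Under Assumptions \ref{ass:P} and \ref{ass:y},
\[
\EE Z_L\leq3\sqrt{\mu_\pi}\,g_L,\qquad\text{where}\quad g_L=\inf_{0<r<1}\Big(r^L+\sqrt{\frac{p(r)}n}+\frac{8\epsilon_n}{1-r}\Big).
\]
The same bound holds with $N$ replaced by $d\prod_k\norm{W^{(k)}}_2$, if the supremum is restricted to GNNs whose input dimension and widths are at most $d$.
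\end{theorem}

One can view this as a weak form of the backward oversmoothing of \cite{Keriven}. For a linear GNN, the numerator of \eqref{eq:Z} involves $\xi$ only through $P^L\xi$, which is $\xi$ propagated back to the input. For a non-linear GNN, the analysis of \cite{Keriven} needs forward oversmoothing, so that $\rho'$ is almost the same at all nodes. Here this is not needed, because a Gaussian comparison inequality absorbs the activation.

\begin{corollary}\label{cor:risk}
Under Assumptions \ref{ass:P} and \ref{ass:y}, consider any rule that chooses features and a GNN, possibly from all the labels, such that $\lambda^LN\Ee(X)\leq\Gamma$. Then
\[
\EE\,\Rr(f)\geq\Rr_0-(3\Gamma+1)\sqrt{\mu_\pi}\,g_L .
\]
\end{corollary}

\paragraph{Two thresholds.} Let $n\to\infty$ with $L$ fixed and $\mu_\pi$ bounded, and suppose that $p(r)=o(n)$. Then $g_L\leq r^L+o(1)$, and the gain over $\Rr_0$ is of order at most $(r\lambda s)^L+r^L$. Escaping oversmoothing requires $s\geq1/\lambda$, while \textbf{using the features requires $s\geq1/(r\lambda)$}, up to factors that tend to $1$ with depth.

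Here $r\lambda$ can be any number above the bulk of the spectrum. For $\Delta$-regular graphs with few short cycles, the bulk ends at $2\sqrt{\Delta-1}/\Delta$ \cite{McKay}, however close to $1$ their communities bring $\lambda$. The second threshold cannot be improved:

\begin{proposition}\label{prop:sharp}
If $P$ is symmetric, $\pi$ is uniform, the labels are uniform random signs and $L$ is even, then $\EE Z_L\geq r^Lp(r)/n$ for every $r$.
\end{proposition}

Cor.~\ref{cor:risk} and Prop.~\ref{prop:sharp} are proved in App.~\ref{app:risk}.

\section{Feature blindness of optimal GNNs}\label{sec:blind}

It remains to see which threshold a perfect optimizer would choose. In this section $\rho$ is the ReLU, and all hidden layers have the same width $d$.

\begin{definition}[Optimal GNN]\label{def:opt}
A GNN is \textbf{optimal} if, among the GNNs of the same depth and width, it minimizes
\[
J_X(\Theta)=\Ll(f)+\beta\sum\nolimits_k\norm{W^{(k)}}_F^2
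\]
for some $\beta>0$, or it minimizes $\sum_k\norm{W^{(k)}}_F^2$ subject to $\Ll(f)=0$.
\end{definition}

The biases are not penalized. The minima are attained whenever the problem is feasible (Lemma~\ref{lem:scale}). Let $\Nn(i)=\{j:P_{ij}>0\}$ be the neighborhood of node $i$.

\begin{assumption}[Sparse graph, spread eigenvector]\label{ass:v}
Each $\Nn(i)$ has at most $\Delta$ nodes. There is $Q\geq1$ such that $\#\{j:v_j\in I\}\leq Q(n\abs I+1)$ for every interval $I$.
\end{assumption}

The second condition says that the histogram of $v$ has a bounded density. We can now state our main result, which is proved in App.~\ref{app:samples}. When $\abs{\lambda_3}<\lambda$, we write
\[
q=\max\big(\abs{\lambda_3}/\lambda,\ \tfrac12\big),\qquad\omega=1-q .
\]
For a signal $U$, the vector $\hat U=\sum_i\pi_iv_iU_{i,:}^\top$ is its component along $v$.

\begin{theorem}[Optimal GNNs need exponentially many labels]\label{thm:samples}
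Suppose that Assumptions \ref{ass:P} to \ref{ass:v} hold. Let $S$ consist of $m$ nodes drawn uniformly, independently of each other and of $(X,y)$. Let $d\geq m\Delta$ and $0<\delta<1$, and set
\[
K=600\,Q\sqrt{\mu_\pi}\,(m\Delta)^3/\delta .
\]
With probability at least $1-\delta$ over $S$, the following holds for \textbf{every choice of an optimal GNN}, where $\beta$ may depend on all the labels.
\begin{enumerate}
\item If $v$ is one of the columns of $X$, $\Ee(X)\leq D_X$ and $L\geq2$, then
\[
\EE\,\Rr(f)\geq\Rr_0-KD_X\,g_L .
\]
\item If $\abs{\lambda_3}<\lambda$ and $L\geq10\ell_n/\omega$, then for arbitrary features
\[
\EE\,\Rr(f)\geq\Rr_0-K\epsilon_n/\omega-\tfrac12\,\PP\big(\norm{\hat X}_2<\Ee(X)/n\big).
\]
\end{enumerate}
\end{theorem}

The first case covers $X=(y,v)$, that is, the labels themselves together with a spectral positional encoding. On large graphs with $p(r)=o(n)$, a constant improvement over $\Rr_0$ then requires
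\[
m\gtrsim r^{-L/3}
\]
labels. In the second case $v$ need not be provided. A faint trace of it in the features is enough, once the depth is logarithmic in the size of the graph.

\paragraph{Sketch of proof.} A GNN can carry $v$ through any number of layers with weights of norm $1/\lambda$. Because $v$ is spread, its values identify the neighborhoods of the labeled nodes, and two more layers can memorize their labels. This gives an interpolating GNN with $\lambda^LN\lesssim m^3$, and an optimal GNN cannot have a larger $N$. By Thm.~\ref{thm:bulk}, any GNN that uses the features needs $\lambda^LN\gtrsim1/g_L$. The cost of memorizing is thus polynomial in $m$, while the cost of learning is exponential in $L$. In the second case, extracting $v$ from $X$ has an unknown cost. We remove it from the comparison by letting the interpolating GNN reuse the first layers of the optimal one.

In the first case, optimality is used only to bound $N$. A GNN whose $N$ exceeds this bound by a factor $T\geq1$ satisfies the same inequality with $TK$ in place of $K$. The conclusion therefore survives an exponentially large excess of norm.

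\paragraph{An explicit example.} The next corollary shows that the assumptions can be met on a task that the architecture is able to solve. It is proved in App.~\ref{app:example}.

\begin{corollary}[Failing to copy a feature]\label{cor:example}
There are constants $c,\Delta>0$ and, for every large $L$, a connected weighted graph with neighborhoods of size at most $\Delta$, such that the following holds. Let the labels be uniform random signs, let $X=y$, and draw $S$ as in Thm.~\ref{thm:samples}.
\begin{enumerate}
\item A fixed GNN of depth $L$ and width $2$, with all $\norm{W^{(k)}}_F\leq6$, predicts the correct sign at every node and has risk below $0.1$.
\item With $m\leq e^{cL}$ labels, every choice of an optimal GNN of depth $L$ and width $d\geq m\Delta$ has expected risk at least $\frac12-o(1)$ as $L\to\infty$. The prediction $f=0$ has risk $\frac12$.
\end{enumerate}
\end{corollary}

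\paragraph{The features reduce to one number.} Thm.~\ref{thm:samples} needs random labels, and few of them compared with $n$. We now give a deterministic form of blindness that needs neither. Call a GNN \emph{critical} if $\norm{W^{(k)}}_F=1/\lambda$ for all $k$. Define the \emph{amplitude} of the features by
\[
A(X)=\inf_{k\geq0}\ \sup\ \Ee(X^{(k)}),
\]
where the supremum is over critical GNNs of width $d$ with at least $k$ hidden layers. This number does not depend on the labels. It satisfies $A(tX)=\abs tA(X)$ and $\norm{\hat X}_2\leq A(X)\leq\Ee(X)$ (Lemma~\ref{lem:critical}). In particular, it is positive for almost every $X$.

\begin{theorem}[Any features can replace any others]\label{thm:blind}
Suppose that Assumption \ref{ass:P} holds and $\abs{\lambda_3}<\lambda$. Let $\Theta$ be any GNN with features $X$ and a non-constant output $f$. Let $X'$ be any features with $A(X')>0$. Set
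\[
D=1+\max\Big(\log\frac{\lambda^LN(\Theta)\Ee(X)}{\Ee(f)},\ \log\frac{\Ee(X')}{A(X')}\Big),\qquad\zeta=\sqrt{\frac{D}{\omega^3L}} .
\]
If $\zeta\leq1/100$, there is a GNN $\Theta'$ of the same depth and width whose output $f'$ on $X'$ satisfies
\[
\norm{f'-f}_\pi\leq e^{-\omega L/4}\,\Ee(f)\qquad\text{and}\qquad A(X')\,N(\Theta')\leq(1+20\zeta)\,A(X)\,N(\Theta).
\]
\end{theorem}

In other words, the norm needed to produce $f$ from $X$ is asymptotically a function of $f$ divided by $A(X)$. The features change the cost of all these predictions by the same factor, so they cannot favor one over another.

The proof, in App.~\ref{app:blind}, cuts $\Theta$ at a middle layer and replaces the first part. This creates a small error, which the remaining layers could amplify exponentially. We prevent this by adjusting their biases. Each layer then contracts the \emph{area} spanned by the old and new signals by a factor $q$, whatever its weights are. The consequence for training is proved in App.~\ref{app:corblind}.

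\begin{corollary}[Blindness]\label{cor:blind}
Fix a graph with $\abs{\lambda_3}<\lambda$ and a width $d$. Fix labels on $S$, not all equal, that some GNN of width $d$ fits exactly from the single feature $v$. Let $X,X'$ be any features, scaled so that $A(X)=A(X')>0$, and let $\beta=L^{-\kappa}$ with $\kappa>1$. For large $L$ and every minimizer of $J_X$, with output $f$, there is a GNN $\Theta'$ whose output $f'$ on $X'$ satisfies
\[
\norm{f'-f}_\pi\lesssim e^{-\omega L/4},\qquad J_{X'}(\Theta')-\min J_{X'}\lesssim\beta/\sqrt L .
\]
\end{corollary}

The two predictions agree at \emph{all} nodes, labeled or not. One may take pure noise for $X$ and the true labels for $X'$, or the reverse. The tolerance is finer than the scale at which weight decay chooses between predictions, since doubling $N$ changes the objective by an amount of order $\beta$.

\paragraph{MLPs are not blind.} Take $P=Id$ and $X=y\in\{\pm1\}^n$. The output at a node is then a function of its own feature. Every MLP that fits one label of each sign therefore has risk $0$, at any depth, in contrast with Cor.~\ref{cor:example}. If we flip the features of the unlabeled nodes, its predictions at these nodes flip too, in contrast with Cor.~\ref{cor:blind}. In terms of the spectrum, $p(r)=n-1$ for every $r$, and the two thresholds coincide.

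\section{Conclusion}\label{sec:conclusion}

Solving the optimization problem of deep vanilla GNNs would not be enough to make them learn. Avoiding a constant output and transmitting the features require two different amounts of expansion, set by the second eigenvalue and by the bulk of the spectrum. Unless labels are exponentially many, weight decay settles for the first. The resulting GNN can have zero training loss and a non-constant output, so neither of these shows that the features are being used.

\paragraph{Outlooks.} The rate in Thm.~\ref{thm:bulk} is sharp, but we have not optimized the power of $m$ in Thm.~\ref{thm:samples} or the numerical constants. Sec.~\ref{sec:blind} uses the homogeneity of the ReLU and free biases. Other activations, penalized biases, directed graphs and training on many graphs remain open. Skip connections give the features a path that avoids $P$, so our bounds do not apply to them. Our results suggest that their benefit is statistical as well as computational.

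{\small
\begin{thebibliography}{99}
\bibitem{Arroyo} \'A. Arroyo et al. On vanishing gradients, over-smoothing, and over-squashing in GNNs: bridging recurrent and graph learning. arXiv:2502.10818, 2025.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Cong} W. Cong, M. Ramezani, M. Mahdavi. On provable benefits of depth in training graph convolutional networks. \emph{NeurIPS}, 2021.
\bibitem{Eddib} A. Ed-dib, A. M. Aboussalah. Aggregation dispersion: an information-geometric diagnostic of oversmoothing in graph neural networks. arXiv:2611.29600, 2026.
\bibitem{Epping} B. Epping, A. Ren\'e, M. Helias, M. T. Schaub. Graph neural networks do not always oversmooth. \emph{NeurIPS}, 2024.
\bibitem{Friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS}, 195, 2008.
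\bibitem{Garg} V. Garg, S. Jegelka, T. Jaakkola. Generalization and representational limits of graph neural networks. \emph{ICML}, 2020.
\bibitem{Interp} \emph{GNNs: Interpolation at depth}. arXiv:2612.49365.
\bibitem{Golowich} N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{Jacot1} A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.
\bibitem{Jacot2} A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. \emph{NeurIPS}, 2023.
\bibitem{Keriven} N. Keriven. Backward oversmoothing: why is it hard to train deep graph neural networks? arXiv:2505.16736, 2025.
\bibitem{Kipf} T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem{Li} Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. \emph{AAAI}, 2018.
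\bibitem{Liao} R. Liao, R. Urtasun, R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. \emph{ICLR}, 2021.
\bibitem{McKay} B. D. McKay. The expected eigenvalue distribution of a large regular graph. \emph{Linear Algebra and its Applications}, 40, 1981.
\bibitem{Neyshabur} B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{Oono} K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem{Pliss} V. A. Pliss. On a conjecture of Smale. \emph{Differentsial'nye Uravneniya}, 8, 1972.
\bibitem{Roth} A. Roth, T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. arXiv:2308.16800, 2023.
\bibitem{Rusch} T. K. Rusch, M. Bronstein, S. Mishra. A survey on oversmoothing in graph neural networks. arXiv:2303.10993, 2023.
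\bibitem{Timor} N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. \emph{ALT}, 2023.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wen} Y. Wen, A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. \emph{ICML}, 2024.
\bibitem{Yang} C. Yang, R. Wang, S. Yao, S. Liu, T. Abdelzaher. Revisiting over-smoothing in deep GCNs. arXiv:2003.13663, 2020.
\bibitem{Zhang} K. Zhang, P. Deidda, D. Higham, F. Tudisco. Are we measuring oversmoothing in graph neural networks correctly? arXiv:2502.04591, 2025.
\end{thebibliography}
}

\appendix

\section{Proofs}

The \emph{Gaussian width} of a bounded subset $\Ss$ of a Euclidean space is $\gw(\Ss)=\EE\sup_{u\in\Ss}\langle G,u\rangle$, where $G$ is a standard Gaussian vector of that space. It does not change when $\Ss$ is replaced by its convex hull. Signals always carry the inner product $\ip\cdot\cdot$. Note that $\ell_n\geq2$ and $n^{-1/2}\leq\epsilon_n\leq g_L$.

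\subsection{Proof of Thm.~\ref{thm:bulk}}\label{app:bulk}

Let $\Phi$ be the set of $1$-Lipschitz functions $\phi:\RR\to\RR$ with $\phi(0)=0$. An element of $\Phi^d$ acts on a signal with $d$ columns by applying its $j$th function to the $j$th column. Let $\Ss_0$ be the unit ball of centered $n\times d$ signals, and define
\[
\Tt_k=\lambda^{-1}P\Ss_{k-1},\qquad
\Ss_k=\operatorname{conv}\big\{\overline{\phi(UW)}:\ U\in\Tt_k,\ W\in\RR^{d\times d},\ \norm W_2\leq1,\ \phi\in\Phi^d\big\}.
\]
These sets are convex and symmetric. They lie in $\Ss_0$, by the argument leading to \eqref{eq:forward}. We first prove that
\begin{equation}\label{eq:width}
\gw(\Ss_L)\leq d\sqrt n\,g_L .
\end{equation}
Since $\gw(\Ss_0)\leq\sqrt{nd}$, we may assume that $\epsilon:=\epsilon_n\leq1$.

\paragraph{Message passing.} Fix $r$. On centered signals write $P/\lambda=P_1+P_2$, where $P_1$ is obtained by clipping the eigenvalues to $[-r,r]$. Then $P_1$ has norm at most $r$, while $P_2$ has norm at most $1-r$ and rank $p(r)$. The set $P_2\Ss_{k-1}$ lies in a ball of radius $1-r$ in a space of dimension $p(r)d$. By Lemma~\ref{lem:gauss}(a),
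\begin{equation}\label{eq:stepP}
\gw(\Tt_k)\leq r\,\gw(\Ss_{k-1})+(1-r)\sqrt{p(r)d}.
\end{equation}

\paragraph{Weights and activation.} The unit ball of the spectral norm contains an $\epsilon$-net with at most $(3/\epsilon)^{d^2}$ elements, by the usual volume bound. Let $\Phi_\epsilon$ be given by Lemma~\ref{lem:net}. Consider the pairs $(W',\psi)$ with $W'$ in the net and $\psi\in\Phi_\epsilon^d$. The logarithm of their number is at most
\[
d^2\log(3/\epsilon)+3d\ell_n/\epsilon\leq4d^2\ell_n/\epsilon=4d^2\epsilon^2n .
\]
For $U\in\Tt_k$ we have $\norm{UW'}_\pi\leq1$, so the entries of $UW'$ are at most $\pi_{\min}^{-1/2}$ in absolute value. Hence every $(W,\phi)$ has a pair $(W',\psi)$ such that, for all $U\in\Tt_k$,
\[
\norm{\phi(UW)-\psi(UW')}_\pi\leq\epsilon+2\epsilon(\sqrt d+1)\leq5\epsilon\sqrt d .
\]
This error contributes at most $5\epsilon\sqrt d\cdot\sqrt{nd}$ to the width. For a fixed pair, the map $U\mapsto\overline{\psi(UW')}$ is $1$-Lipschitz and sends $\Tt_k$ into $\Ss_0$. Both parts of Lemma~\ref{lem:gauss} now give
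\begin{equation}\label{eq:steprho}
\gw(\Ss_k)\leq\gw(\Tt_k)+(5+\sqrt8)\,d\epsilon\sqrt n\leq\gw(\Tt_k)+8d\epsilon\sqrt n .
\end{equation}
Iterating \eqref{eq:stepP} and \eqref{eq:steprho} proves \eqref{eq:width}.

\paragraph{The sets contain all GNNs.} In this step we treat $f$ as $X^{(L)}$, with the identity as last activation. For $\alpha>0$ and $b\in\RR$, the function $t\mapsto(\rho(\alpha t+b)-\rho(b))/\alpha$ belongs to $\Phi$. So, for any $u\in\RR^n$,
\begin{equation}\label{eq:absorb}
\overline{\rho(\alpha u+b1_n)}=\alpha\,\overline{\phi(u)}\quad\text{for some }\phi\in\Phi .
\end{equation}

For the Frobenius norm, we use the sets with $d=1$, whatever the widths of the GNN. Let $c_k=\lambda^k\Ee(X)\prod_{l\leq k}\norm{W^{(l)}}_F$. We claim that $\bar X^{(k)}a\in c_k\norm a_2\,\Ss_k$ for every vector $a$. This is clear for $k=0$. If it holds for $k-1$, the $j$th pre-activation of layer $k$ is a constant plus $\alpha_ju_j$, with $u_j\in\Tt_k$ and $\alpha_j=\lambda c_{k-1}\norm{W^{(k)}_{:,j}}_2$. By \eqref{eq:absorb},
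\[
\bar X^{(k)}a=\sum\nolimits_ja_j\alpha_j\,\overline{\phi_j(u_j)} .
\]
By Cauchy--Schwarz, $\sum_j\abs{a_j}\alpha_j\leq c_k\norm a_2$. The claim follows because $\Ss_k$ is convex and symmetric. Thus $\bar f/c_L\in\Ss_L$.

For the spectral norm, pad all layers with zeros to width $d$, and define $c_k$ with spectral norms. By \eqref{eq:absorb} and induction, $\bar X^{(k)}/c_k\in\Ss_k$. Thus $\bar f/c_L$ is the first column of an element of $\Ss_L$, and taking a column is $1$-Lipschitz.

In both cases, \eqref{eq:width} shows that the set $\mathcal F$ of normalized centered outputs appearing in $Z_L$ satisfies $\gw(\mathcal F)\leq\sqrt n\,g_L$.

\paragraph{From Gaussian variables to labels.} Let $y'$ be an independent copy of $y$, and let $\sigma_i$ be independent uniform signs. Then
\[
\EE Z_L\leq\EE\sup_{u\in\mathcal F}\sum_i\sigma_i\pi_i(y_i-y_i')u_i
\leq2\sqrt{\pi_{\max}}\ \EE\sup_{u\in\mathcal F}\sum_i\sigma_i\sqrt{\pi_i}\,u_i
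\leq3\sqrt{\pi_{\max}}\ \gw(\mathcal F).
\]
The first inequality is symmetrization. The second holds because $\EE\sup_u\sum_i\sigma_it_i\sqrt{\pi_i}u_i$ is convex and even in each $t_i$. The third is Jensen's inequality, since a standard Gaussian variable is a uniform sign times an independent modulus of mean at least $2/3$. We conclude with $n\pi_{\max}\leq\mu_\pi$. \qed

\subsection{Proofs of Cor.~\ref{cor:risk} and Prop.~\ref{prop:sharp}}\label{app:risk}

Write $f-y=(f-\EE y)-\xi$, expand the square and drop the term $\Ee(f-\EE y)^2$. For every $f$, this gives
\begin{equation}\label{eq:risk}
\Rr(f)\geq\tfrac12\Ee(f-y)^2\geq V-\ip{\xi}{\bar f},\qquad V:=\tfrac12\Ee(\xi)^2+\ip{\xi}{\overline{\EE y}} .
\end{equation}
Taking $f=0$ shows that $V\leq\frac12$. By independence,
\begin{equation}\label{eq:EV}
\EE V=\Rr_0-\tfrac12\sum\nolimits_i\pi_i^2\operatorname{Var}(y_i)\geq\Rr_0-\sqrt{\pi_{\max}}\geq\Rr_0-\sqrt{\mu_\pi}\,\epsilon_n .
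\end{equation}
Cor.~\ref{cor:risk} follows from $\ip\xi{\bar f}\leq\Gamma Z_L$ and Thm.~\ref{thm:bulk}.

For Prop.~\ref{prop:sharp}, take $X=y$, $\rho=Id$ and scalar weights equal to $1$. Then $\ip\xi{\bar f}=\ip{\bar y}{P^L\bar y}\geq0$ and $\Ee(X)\leq1$. Hence $\EE Z_L\geq\frac1n\sum_{i\geq2}(\lambda_i/\lambda)^L\geq r^Lp(r)/n$. \qed

\subsection{Proof of Thm.~\ref{thm:samples}}\label{app:samples}

Say that $x\in\RR^n$ is \emph{$\gamma$-separating} if $\abs{x_j-x_{j'}}\geq\gamma$ whenever $j\in\Nn(i)$ and $j'\in\Nn(i')$ for distinct $i,i'\in S$. Set
\[
\gamma=\frac{\delta}{2Qm^2\Delta^2},\qquad\Gamma=\frac{4m\Delta}{\gamma}=\frac{8Q(m\Delta)^3}{\delta},
\]
so that $K=75\sqrt{\mu_\pi}\,\Gamma$. In the first case, $D_X\geq\Ee(v)=1$. If $\gamma<1/(2n)$, then $K\geq n$ and both lower bounds are negative. We therefore assume that $\gamma\geq1/(2n)$.

\paragraph{The labeled nodes are separated.} Fix a node $i$. At most $\Delta Q(2\gamma n+1)$ nodes $j'$ have $v_{j'}$ within $\gamma$ of a value of $v$ on $\Nn(i)$. By reversibility, each of them lies in at most $\Delta$ neighborhoods. A union bound over pairs of draws shows that $v$ fails to be $\gamma$-separating with probability at most
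\[
\tfrac12m^2Q\Delta^2(2\gamma+1/n)\leq\delta .
\]
From now on we fix an $S$ for which $v$ is $\gamma$-separating. Let $\Theta$ be optimal. We bound $\ip\xi{\bar f}$ for each realization of $(X,y)$. We may assume that $\bar f\neq0$, since the variables $Z_k$ are non-negative.

\paragraph{Case 1.} By Lemma~\ref{lem:critical}(a), $L-2$ critical layers can carry the column $v$ unchanged, up to an additive constant. Lemma~\ref{lem:memo}, with a vector $u$ of norm $1/\lambda$, completes them into an interpolating GNN $\Theta_0$ with $\lambda^LN(\Theta_0)\leq\Gamma$. By Lemma~\ref{lem:scale}(b), $\lambda^LN(\Theta)\leq\Gamma$. We conclude by applying Cor.~\ref{cor:risk} with $\Gamma D_X$ in place of $\Gamma$.

\paragraph{Case 2.} Suppose first that $\norm{\hat X}_2\geq\Ee(X)/n$. By Lemma~\ref{lem:scale}(a), $f$ is $\lambda^LN(\Theta)$ times the output of a critical GNN. Let $X^{(k)}$ be the signals of this critical GNN, let $e_k=\Ee(X^{(k)})$, and let $M=\lfloor L/2\rfloor$. With the notation of Lemma~\ref{lem:critical}, we claim that some $j<M$ satisfies
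\begin{equation}\label{eq:goodj}
a:=\norm{\hat X^{(j)}}_2\geq e_M/\sqrt2\qquad\text{and}\qquad\norm{(X^{(j)})^\perp}_\pi\leq na .
\end{equation}
If $e_M\leq\norm{\hat X}_2$, take $j=0$. Otherwise $e_0/e_M\leq n$, so $\log(e_j/e_{j+1})\leq(\log n)/M$ for some $j<M$. As $M\geq4\ell_n/\omega$, Lemma~\ref{lem:critical}(b) gives $\sin^2X^{(j)}\leq\frac12$. This implies \eqref{eq:goodj}.

Keep the first $j$ critical layers, and continue with Lemma~\ref{lem:critical}(c) up to layer $L-2$, ending in a unit direction $u'$. Call the resulting signal $U$, and let $u=u'/(a\lambda_2)$. Then $P\bar Uu=v+z$ with $\norm z_\pi\leq nq^{L-1-j}\leq nq^{L/2}$. Since $q^{L/2}\leq e^{-5\ell_n}=(\pi_{\min}/4)^5$ and $\pi_{\min}\leq1/n$,
\[
\max\nolimits_i\abs{z_i}\leq\pi_{\min}^{-1/2}\norm z_\pi\leq1/(8n)\leq\gamma/4 .
\]
So $v+z$ is $\gamma/2$-separating. Lemma~\ref{lem:memo} gives an interpolating GNN $\Theta_0$ with $\lambda^LN(\Theta_0)\leq2\Gamma/a$. By Lemma~\ref{lem:scale}(b) and \eqref{eq:goodj},
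\[
\lambda^LN(\Theta)\,e_M\leq3\Gamma .
\]
The supremum in \eqref{eq:Z} runs over all features. We may therefore apply it to the last $L-M$ critical layers, with $X^{(M)}$ as their input. This gives $\ip\xi{\bar f}\leq3\Gamma Z_{L-M}$, and so $\Rr(f)\geq V-3\Gamma Z_{L-M}$ by \eqref{eq:risk}.

When $\norm{\hat X}_2<\Ee(X)/n$, we use instead $\Rr(f)\geq0\geq V-\frac12$. Finally $p(q)=1$, so that
\[
g_{L-M}\leq q^{L/2}+n^{-1/2}+8\epsilon_n/\omega\leq2\epsilon_n+8\epsilon_n/\omega .
\]
In fact the first two terms are much smaller. The bound to be proved is negative unless $\epsilon_n\leq1/600$. In that case $n^{-1/2}\leq\epsilon_n^{3/2}\leq\epsilon_n/20$ and $q^{L/2}\leq n^{-1/2}$, so $g_{L-M}\leq8.1\,\epsilon_n/\omega$. By Thm.~\ref{thm:bulk} and \eqref{eq:EV},
\[
\EE\,\Rr(f)\geq\Rr_0-\sqrt{\mu_\pi}\,\epsilon_n\big(1+73\,\Gamma/\omega\big)-\tfrac12\PP\big(\norm{\hat X}_2<\Ee(X)/n\big),
\]
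which implies the result. \qed

\subsection{Proof of Cor.~\ref{cor:example}}\label{app:example}

\paragraph{The graph.} We join two copies of an expander by a weighted matching. Let $n$ be the largest even integer with $90\log(4n)\leq L$. By Friedman's theorem \cite{Friedman}, the non-trivial adjacency eigenvalues of a random $200$-regular graph are at most $2\sqrt{199}+1<40$ in modulus, with probability tending to one. For large $L$, let $P_0$ be the random walk matrix of such a graph on $n/2$ nodes. Its non-trivial eigenvalues lie in $[-0.2,0.2]$.

Let $u\in\RR^{n/2}$ have entries evenly spaced from $1$ to $1.1$. Let $B$ be the diagonal matrix with
\[
2B_{ii}=\frac{(P_0u)_i}{4u_i}-0.15\in[0.07,\,0.125],
\]
and define
\[
P=\begin{pmatrix}H-B&B\\B&H-B\end{pmatrix},\qquad H=\tfrac14P_0+\tfrac34Id .
\]
This matrix is symmetric and stochastic, with $\Delta=202$ and $P_{ii}\geq2/3$.

On vectors $(z,z)$ it acts as $H$, whose eigenvalues other than $1$ lie in $[0.7,0.8]$. On vectors $(z,-z)$ it acts as $H-2B$, and $(H-2B)u=0.9u$. By Weyl's inequalities, the other eigenvalues of $H-2B$ lie in $[0.575,0.8]$. Hence $\lambda=0.9$, $\omega\geq1/9$, and $v$ is proportional to $(u,-u)$. The entries of $v$ have modulus in $[0.9,1.1]$ and are at least $1/(6n)$ apart. Assumption~\ref{ass:v} thus holds with $Q=6$.

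\paragraph{A good GNN.} Since $P_{ii}\geq2/3$, we have $y_i(Py)_i\geq1/3$ for every $y\in\{\pm1\}^n$. Therefore
\[
\rho(3Py+1_n)-\rho(3Py-1_n)=y+1_n .
\]
Take $W^{(1)}=(3,3)$ and $b^{(1)}=(1,-1)^\top$. For $1<k<L$, take $W^{(k)}=3(1,-1)^\top(1,1)$ and $b^{(k)}=(-2,-4)^\top$. Every hidden layer then has pre-activations $3Py\pm1_n$. With $W^{(L)}=(1,-1)^\top$ and $b^{(L)}=-1$, the output is $Py$. Its signs are correct, and its risk is at most $\frac12(1-0.575)^2<0.1$.

\paragraph{Optimal GNNs.} Choose $c$ so that $e^{cL}\leq n^{1/10}$ for large $L$. Apply the second case of Thm.~\ref{thm:samples} with $\delta=n^{-1/100}$. We have $\Rr_0=\frac12$ and $K\epsilon_n/\omega\to0$. Moreover $\norm{\hat X}_2<\Ee(X)/n$ implies $\abs{\sum_iv_iy_i}<1$, and the probability of this event tends to $0$ by the central limit theorem. \qed

\subsection{Proof of Thm.~\ref{thm:blind}}\label{app:blind}

The statement is unchanged when $f$ and $N(\Theta)$ are multiplied by the same positive number. By Lemma~\ref{lem:scale}(a), we may assume that $\Theta$ is critical. Write $X^{(L)}=f$ and $e_k=\Ee(X^{(k)})$, so that $\log(e_0/e_L)\leq D$. Set
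\[
M=\lfloor L/3\rfloor\geq L/4,\qquad\varepsilon=D/M\leq10^{-4}\omega,\qquad\tau=\sqrt{2\varepsilon/\omega}\leq3\omega\zeta\leq0.015 .
\]

\paragraph{Where to cut.} We choose the layer as in Pliss's lemma \cite{Pliss}. Let $k_0$ minimize $\log e_k+\varepsilon k$ over $M\leq k\leq L$. Then $\varepsilon(k_0-M)\leq\log(e_M/e_{k_0})\leq D$, so $k_0\leq2M$. Moreover,
\begin{equation}\label{eq:pliss}
e_k\geq e_{k_0}e^{-\varepsilon(k-k_0)}\qquad\text{for all }k_0\leq k\leq L .
\end{equation}
By Lemma~\ref{lem:critical}(b) and (d), $\sin X^{(k_0)}\leq\tau$ and $e_{k_0}\sqrt{1-\tau^2}\leq A(X)$.

\paragraph{New first layers.} By the definition of $A$, some $M$ critical layers map $X'$ to a signal with $\Ee\geq(1-\tau)A(X')\geq e^{-D}\Ee(X')$. One of these layers decreases $\log\Ee$ by at most $\varepsilon$. Its input $U$ satisfies
\[
\sin U\leq\tau,\qquad\norm{\hat U}_2\geq(1-\tau)\sqrt{1-\tau^2}\,A(X').
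\]
From $U$, apply Lemma~\ref{lem:critical}(c) up to layer $k_0$, ending in the direction $u'=\hat X^{(k_0)}/\norm{\hat X^{(k_0)}}_2$. Call the result $Y^{(k_0)}$.

Both $\bar Y^{(k_0)}$ and $\bar X^{(k_0)}$ make an angle of at most $\arcsin\tau$ with $vu'^\top$. The angle between them therefore has cosine at least $1-2\tau^2$ and tangent at most $2.01\tau$. Hence $\bar Y^{(k_0)}=t_{k_0}\bar X^{(k_0)}+R_{k_0}$, with $R_{k_0}\perp\bar X^{(k_0)}$ and
\begin{equation}\label{eq:start}
t_{k_0}\geq(1-\tau)(1-\tau^2)(1-2\tau^2)\frac{A(X')}{A(X)}\geq(1-3\zeta)\frac{A(X')}{A(X)},\qquad
\norm{R_{k_0}}_\pi\leq2.01\,\tau\,t_{k_0}e_{k_0}.
\end{equation}

\paragraph{Last layers.} After layer $k_0$ we keep the weights of $\Theta$ and choose new biases. Decompose the new signals as $\bar Y^{(k)}=t_k\bar X^{(k)}+R_k$, with $R_k\perp\bar X^{(k)}$. We show by induction that
\begin{equation}\label{eq:area}
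e_{k+1}\norm{R_{k+1}}_\pi\leq q\,e_k\norm{R_k}_\pi,\qquad\abs{t_{k+1}-t_k}\leq2h_k,\quad\text{where }h_k=\frac{\norm{R_k}_\pi}{e_{k+1}} .
\end{equation}
Assume that \eqref{eq:area} holds at all steps before $k$. By \eqref{eq:pliss} and \eqref{eq:start}, for $k_0\leq l\leq k$,
\[
h_l\leq2.01\,\tau\,t_{k_0}e^{\varepsilon}(qe^{2\varepsilon})^{l-k_0}.
\]
Since $qe^{2\varepsilon}\leq1-0.99\omega$, it follows that
\begin{equation}\label{eq:drift}
2\sum\nolimits_{l=k_0}^kh_l\leq13\,\zeta\,t_{k_0}.
\end{equation}
In particular $t_k>h_k$.

Let $W=W^{(k+1)}$, with two largest singular values $s_1\geq s_2$ (and $s_2=0$ if $W$ is a vector). Consider the linear map $T:U\mapsto PUW$ on centered signals. Its two largest singular values are $\lambda s_1\leq1$ and $\max(\abs{\lambda_3}s_1,\lambda s_2)$. Since $s_1^2+s_2^2\leq\lambda^{-2}$, their product is at most $q$. So $T$ multiplies the area of any parallelogram by at most $q$.

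Let $H$ be the pre-activation of $\Theta$ at layer $k+1$. Then $\bar H=T\bar X^{(k)}$ and $\Ee(H)\geq e_{k+1}$. Write $T\bar Y^{(k)}=t'\bar H+R'$ with $R'\perp\bar H$. We obtain
\[
\abs{t'-t_k}\leq h_k,\qquad\norm{R'}_\pi\leq\norm{R_k}_\pi,\qquad\Ee(H)\norm{R'}_\pi\leq q\,e_k\norm{R_k}_\pi .
\]
Choose the new bias so that the new pre-activation is exactly $t'H+R'$. As $t'>0$, we have $\rho(t'H)=t'\rho(H)$, and therefore
\[
\norm{\bar Y^{(k+1)}-t'\bar X^{(k+1)}}_\pi\leq\norm{R'}_\pi .
\]
This also holds at the last layer, which has no activation. Projecting on $\bar X^{(k+1)}$ and on its orthogonal complement gives $\abs{t_{k+1}-t'}\leq h_k$ and $\norm{R_{k+1}}_\pi\leq\norm{R'}_\pi$. This proves \eqref{eq:area}.

\paragraph{Conclusion.} By \eqref{eq:start} and \eqref{eq:drift},
\[
t_L\geq(1-13\zeta)\,t_{k_0}\geq(1-16\zeta)\,A(X')/A(X).
\]
Divide the last weight by $t_L$, and choose the last bias so that $f'$ and $f$ have the same $\pi$-mean. Then $N(\Theta')=N(\Theta)/t_L$. The bound on the norm follows from $(1-16\zeta)^{-1}\leq1+20\zeta$. Finally, since $L-k_0\geq L/3$,
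\[
\frac{\norm{f'-f}_\pi}{\Ee(f)}=\frac{\norm{R_L}_\pi}{t_Le_L}\leq\frac{2.01\,\tau}{1-13\zeta}\,(qe^{2\varepsilon})^{L-k_0}\leq e^{-\omega L/4}.
\]
\qed

\subsection{Proof of Cor.~\ref{cor:blind}}\label{app:corblind}

All constants below are independent of $L$. Take a GNN that fits the labels from $v$, and prepend critical layers that carry $v$, using Lemma~\ref{lem:critical}(a). For every large $L$ this gives a GNN of depth $L$, with the same output and the same value of $\lambda^LN$. Transfer it to $X$ by Thm.~\ref{thm:blind}, and balance its weights by Lemma~\ref{lem:scale}(a). Its loss is exponentially small, so
\[
\min J_X\leq\beta L\lambda^{-2}+O(\beta).
\]

Let $\Theta$ minimize $J_X$. Since $\sum_k\norm{W^{(k)}}_F^2\geq LN^{2/L}$, we get $\lambda^LN=O(1)$, and then $\Ee(f)=O(1)$ by \eqref{eq:forward}. Moreover $\Ll(f)=O(\beta L)\to0$. As the labels are not all equal, $\Ee(f)$ is bounded away from $0$.

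Thm.~\ref{thm:blind} thus applies to $\Theta$ and $X'$ with $D=O(1)$ and $\zeta=O(L^{-1/2})$. Let $\Theta'$ be the resulting GNN, with balanced weights. Its loss exceeds that of $\Theta$ by $O(e^{-\omega L/4})$ at most. Its penalty is at most
\[
\beta LN^{2/L}(1+20\zeta)^{2/L}\leq\beta\sum\nolimits_k\norm{W^{(k)}}_F^2+O(\beta/\sqrt L).
\]
Hence $J_{X'}(\Theta')\leq\min J_X+O(\beta/\sqrt L)$. Exchanging $X$ and $X'$ gives $\min J_X\leq\min J_{X'}+O(\beta/\sqrt L)$, which completes the proof. \qed

\section{Technical Lemmas}

\begin{lemma}[Gaussian widths]\label{lem:gauss}
(a) If $\Psi$ is a $c$-Lipschitz map between Euclidean spaces, then $\gw(\Psi(\Ss))\leq c\,\gw(\Ss)$.
(b) If $\Ss_1,\ldots,\Ss_J$ lie in the unit ball, then $\gw(\bigcup_j\Ss_j)\leq\max_j\gw(\Ss_j)+\sqrt{2\log J}$.
\end{lemma}
\begin{proof}
Part (a) is the Sudakov--Fernique inequality \cite[Thm.~7.2.11]{Vershynin}. For (b), $\sup_{u\in\Ss_j}\langle G,u\rangle$ is a $1$-Lipschitz function of $G$. It is therefore sub-Gaussian around its mean, with variance factor $1$ \cite[Thm.~5.5]{BLM}. The expected maximum of $J$ centered variables of this kind is at most $\sqrt{2\log J}$ \cite[Sec.~2.5]{BLM}.
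\end{proof}

\begin{lemma}[A net of activations]\label{lem:net}
For $0<\epsilon\leq1$ there is $\Phi_\epsilon\subset\Phi$, with $\log\abs{\Phi_\epsilon}\leq3\ell_n/\epsilon$, such that the following holds. For every $\phi\in\Phi$, some $\psi\in\Phi_\epsilon$ satisfies $\abs{\phi(t)-\psi(t)}\leq2\epsilon(1+\abs t)$ for all $\abs t\leq\pi_{\min}^{-1/2}$.
\end{lemma}
\begin{proof}
Let $t_j=(1+\epsilon)^j-1$ and $J=\lceil\ell_n/\epsilon\rceil$, so that $t_J\geq e^{\ell_n/2}-1\geq\pi_{\min}^{-1/2}$. Let $\Phi_\epsilon$ consist of the functions of $\Phi$ that have slope $1$ or $-1$ on each interval $[t_j,t_{j+1}]$ and $[-t_{j+1},-t_j]$ for $j<J$, and slope $0$ elsewhere. There are $4^J\leq e^{3\ell_n/\epsilon}$ of them.

Given $\phi$, choose the slope of $\psi$ on $[t_j,t_{j+1}]$ to be $1$ if $\phi(t_j)\geq\psi(t_j)$, and $-1$ otherwise. On this interval, $\phi-\psi$ is non-increasing if it starts non-negative, and non-decreasing otherwise. It changes by at most $2(t_{j+1}-t_j)=2\epsilon(1+t_j)$. By induction, $\abs{\phi-\psi}\leq2\epsilon(1+t_j)$ on the interval. The negative half-line is treated in the same way.
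\end{proof}

In the remaining lemmas, $\rho$ is the ReLU.

\begin{lemma}[Rescaling]\label{lem:scale}
\begin{enumerate}
\item[(a)] If $N>0$, the layers can be rescaled to any positive norms with product $N'$, and this multiplies the output by $N'/N$. In particular, the output of any GNN is also that of a \emph{balanced} GNN, with $\sum_k\norm{W^{(k)}}_F^2=LN^{2/L}$.
\item[(b)] If $\Theta$ is optimal and $\Theta_0$ has the same depth and width and zero loss, then $N(\Theta)\leq N(\Theta_0)$.
\item[(c)] The minima in Def.~\ref{def:opt} are attained when the problem is feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Multiply $W^{(k)}$ by $c_k>0$ and $b^{(k)}$ by $c_1\cdots c_k$, and use the homogeneity of $\rho$. If $N=0$, the output is constant and zero weights suffice.

(b) Compare $\Theta$ with the balanced version of $\Theta_0$, which has zero loss. With the inequality of arithmetic and geometric means, this gives $LN(\Theta)^{2/L}\leq\sum_k\norm{W^{(k)}}_F^2\leq LN(\Theta_0)^{2/L}$.

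(c) The weights are bounded along a minimizing sequence. Go through the hidden layers in order. If the pre-activation of a neuron has the same strict sign at all nodes, shift its bias until it vanishes at one node. This changes its activation by a constant, which the next bias absorbs because $P1_n=1_n$. The hidden biases are then bounded. So is the last one, since the loss is bounded. We conclude by compactness.
\end{proof}

For a signal $U$, let $U^\perp=\bar U-v\hat U^\top$, so that $\Ee(U)^2=\norm{\hat U}_2^2+\norm{U^\perp}_\pi^2$. If $\Ee(U)>0$, let $\sin U=\norm{U^\perp}_\pi/\Ee(U)$. Recall that a critical layer never increases $\Ee$.

\begin{lemma}[Critical layers]\label{lem:critical}
Let $U$ be a signal. In (b) to (d), assume that $\abs{\lambda_3}<\lambda$.
\begin{enumerate}
\item[(a)] For unit vectors $u,u'$, some critical layer maps $U$ to a signal with centered part $\lambda_2^{-1}P\bar Uuu'^\top$.
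\item[(b)] If a critical layer maps $U$ to a non-constant signal $U'$, then $\sin^2U\leq\frac2\omega\log\frac{\Ee(U)}{\Ee(U')}$.
\item[(c)] Let $\hat U\neq0$, let $j\geq1$ and let $u'$ be a unit vector. Some $j$ critical layers map $U$ to a signal with centered part $(\norm{\hat U}_2v+z)u'^\top$, where $z\perp v$ and $\norm z_\pi\leq q^j\norm{U^\perp}_\pi$.
\item[(d)] The input and every hidden signal of a critical GNN satisfy $\norm{\hat X^{(k)}}_2\leq A(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $W=uu'^\top/\lambda_2$, and biases large enough to make all pre-activations positive.

(b) We have $\Ee(U')^2\leq\norm{\hat U}_2^2+q^2\norm{U^\perp}_\pi^2\leq\Ee(U)^2(1-\omega\sin^2U)$. Take logarithms.

(c) Apply (a) $j$ times, first with $u=\hat U/\norm{\hat U}_2$ and then with $u=u'$.

(d) All earlier signals have $\Ee\geq\Ee(X^{(k)})\geq\norm{\hat X^{(k)}}_2$. By (c), the first $k$ layers can be continued to any depth while keeping $\Ee\geq\norm{\hat X^{(k)}}_2$.
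\end{proof}

\begin{lemma}[Memorization]\label{lem:memo}
Suppose that $\abs S\leq m$, that all neighborhoods have at most $\Delta$ nodes, and that $d\geq m\Delta$. Suppose that $x=P\bar X^{(L-2)}u$ is $\gamma$-separating for some vector $u$. Then the last two layers can be chosen so that $f_i=y_i$ for all $i\in S$, and
\[
\norm{W^{(L-1)}}_F\norm{W^{(L)}}_F\leq4m\Delta\norm u_2/\gamma .
\]
\end{lemma}
\begin{proof}
Let $t_1<\cdots<t_J$ be the values of $x$ on $\bigcup_{i\in S}\Nn(i)$, so that $J\leq m\Delta$. Each value occurs on exactly one neighborhood $\Nn(i)$, and we assign it the label $y_i$. Let $\phi$ be the piecewise linear interpolant of these data, constant outside $[t_1,t_J]$. Two consecutive values either have the same label or are at least $\gamma$ apart, so all slopes are at most $2/\gamma$ in modulus. Hence
\[
\phi(t)=\phi(t_1)+\sum\nolimits_{l=1}^Ja_l\,\rho(t-t_l),\qquad\abs{a_l}\leq4/\gamma .
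\]
Take $W^{(L-1)}=u1_J^\top$, with biases such that the $l$th pre-activation is $x-t_l1_n$. Take $W^{(L)}=(a_l)_l$ and $b^{(L)}=\phi(t_1)$, and pad with zeros. The output is $P\phi(x)$. It equals $y_i$ at each $i\in S$, because $\phi(x)=y_i$ on $\Nn(i)$. The two norms are at most $\sqrt J\norm u_2$ and $4\sqrt J/\gamma$.
\end{proof}

\end{document}
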